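\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dl}{\underline{\delta}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}

\title{FedSLoP Revisited: A Short Convergence Proof\\ with a Projected Seminorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
Federated clients can save memory by running local momentum SGD inside a shared random subspace. He, Huang, Geng and Yuan proposed this method under the name FedSLoP and gave an explicit stationarity bound for smooth nonconvex objectives. We give a short, self-contained proof of their theorem, with its constants and on its whole step-size range. The proof absorbs the expectation and the random projector into one seminorm. In that seminorm, client drift is controlled by the triangle inequality, and a communication round is a single inexact gradient step. The momentum buffers are never estimated. The argument also gives a smaller bound under one step-size condition that does not involve the rank of the subspace.
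\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\label{sec:intro}

In federated learning, $N$ clients train a common model by alternating local optimization with averaging at a server~\citep{mcmahan2017}. FedSLoP~\citep{he2026fedslop} reduces the state that the clients must store. In every round it draws a subspace of dimension $r$ in $\R^d$, and each client takes $\tau$ momentum steps within that subspace. Theorem~1 of~\citep{he2026fedslop} bounds the average squared gradient norm over $T$ rounds and leads to the rate $\mathcal{O}(1/\sqrt{NT})$.

The proof in~\citep{he2026fedslop} follows the projector, the momentum and the local steps through separate second-moment estimates. It passes from a summed drift to the momentum buffers, from the buffers to the stochastic gradients, and from those back to the drift. It then treats the linear and quadratic terms of the descent inequality separately. Three step-size restrictions arise along the way.

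Most of these estimates become unnecessary if a random vector $X$ is measured by $(\E_t\|\Pi_tX\|^2)^{1/2}$, where $\Pi_t$ is the projector of round $t$ and $\E_t$ averages over that round. This is a seminorm, so a nonnegative combination of gradients is controlled by the sum of its coefficients. Momentum and local steps therefore enter through one number, the total weight $h$ of a round. The seminorm also comes from a bilinear form, so descent follows by completing a square.

The contributions of this paper are as follows.
\begin{itemize}
  \item \textbf{A short proof of the full theorem.} We obtain Theorem~1 of~\citep{he2026fedslop} from one induction (Lemma~\ref{lem:drift}) and one completed square (Lemma~\ref{lem:descent}). No lemma of that paper and no other convergence result is used.
  \item \textbf{A single step-size condition.} The proof needs only $Lh\le1/4$, where $L$ is the smoothness constant. This condition follows from the original ones and does not depend on the ratio $\dl=r/d$.
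  \item \textbf{A smaller drift term.} Relative to the original bound, the drift term gains a factor $\dl$ on the sampling variance and a factor $\dl^2$ on the heterogeneity.
\end{itemize}

\section{Related Work}

The closest work is that of He, Huang, Geng and Yuan~\citep{he2026fedslop}, to whom the algorithm and Theorem~\ref{thm:main}(b) below are due. We know of no other proof of their explicit bound. Pairing a drift estimate with a one-round descent inequality is the usual approach to local methods; see Karimireddy et al.~\citep{karimireddy2020}. We take from Wang et al.~\citep{wang2020} the description of restarted local momentum as a weighted sum of gradients, normalized by its total weight. The splitting of a round into an exact gradient, drift and noise is also standard. It is used for local momentum in~\citep[Appendix~C.6]{wang2026fedspm} and for random directions in~\citep{ji2026}.

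Our two main estimates have precedents without projection. The completed square is the descent argument for biased SGD, as in Ajalloeian and Stich~\citep[Lemma~2]{ajalloeian2020}. We write it out, since our drift error is random and correlated with the noise. Unsquared drift estimates occur in deterministic analyses such as that of Mitra et al.~\citep{mitra2021}. Morishita~\citep[Lemma~D.10]{morishita2026} bounds the mean-square drift of plain local SGD by induction, under the momentum-free form of our step-size condition.

Descent along Haar-distributed subspaces is studied by Kozak et al.~\citep{kozak2021} and, for memory-efficient training, by He et al.~\citep{he2024}. The isotropy identity in Lemma~\ref{lem:seminorm} is well known in that literature. Zhu et al.~\citep{zhu2026} analyze a different federated subspace method, which uses control variates. What we add is the observation that the drift and descent estimates for FedSLoP can both be carried out in one projected seminorm, where they take a few lines and imply the original constants.

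\section{Method}
\label{sec:method}

We recall the algorithm of~\citep{he2026fedslop} and put its local iterates in the form used in Section~\ref{sec:theory}.

\subsection{FedSLoP with Random Subspaces}

The objective is $f=\frac1N\sum_{i=1}^NF_i$ on $\R^d$. Fix an initial point $\theta^0$, a step size $\eta>0$, a momentum parameter $\mu\in[0,1)$, and integers $\tau\ge1$ and $1\le r\le d$. Put $\dl=r/d$.

In round $t$, the server draws $P_t$ uniformly from $\{P\in\R^{d\times r}:P^\top P=I_r\}$, independently of the past and of the data sampling. Let $\Pi_t=P_tP_t^\top$ be the orthogonal projector onto its range. Every client $i$ starts from $\theta_{i,0}=\theta^t$ and $v_{i,0}=0$. For $s=0,\dots,\tau-1$, it computes a minibatch gradient $g_{i,s}$ of $F_i$ at $\theta_{i,s}$ and sets
\[
  v_{i,s+1}=\mu v_{i,s}+\Pi_tg_{i,s},
  \qquad
  \theta_{i,s+1}=\theta_{i,s}-\eta v_{i,s+1}.
\]
The next global model is $\theta^{t+1}=\frac1N\sum_{i=1}^N\theta_{i,\tau}$.

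\subsection{Total Weight of a Round}

The vector $\Pi_tg_{i,q}$ enters $v_{i,q+1},v_{i,q+2},\dots$ with coefficients $1,\mu,\dots$. Hence, for $0\le s\le\tau$,
\begin{equation}\label{eq:unroll}
  \theta_{i,s}=\theta^t-\Pi_t\sum_{q=0}^{s-1}\eta\,\alpha_{s,q}\,g_{i,q},
  \qquad
  \alpha_{s,q}:=1+\mu+\dots+\mu^{s-q-1}.
\end{equation}
Define
\[
  S_\tau:=\sum_{q=0}^{\tau-1}\alpha_{\tau,q},
  \qquad
  h:=\eta S_\tau.
\]
The coefficients $\eta\alpha_{s,q}$ in~\eqref{eq:unroll} are nonnegative and sum to at most $h$, with equality when $s=\tau$. The lemmas below use nothing else about momentum.

\section{Theory}
\label{sec:theory}

After stating the assumptions, we introduce the seminorm and use it to analyze one round. The main theorem and the resulting rate follow.

\subsection{Assumptions and Projected Seminorm}

\begin{assumption}[Smooth objectives]\label{ass:smooth}
Each $\nabla F_i$, and hence $\nabla f$, is $L$-Lipschitz. Moreover, $f\ge f_*>-\infty$.
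\end{assumption}

\begin{assumption}[Noise and heterogeneity]\label{ass:noise}
Given everything drawn before local step $s$ of round $t$, including $\Pi_t$, the errors
\[
  e_{i,s}:=g_{i,s}-\nabla F_i(\theta_{i,s}),\qquad i=1,\dots,N,
\]
are independent, have mean zero, and have mean squared norm at most $\sigma_L^2$. For all $i$ and $\theta$, we have $\|\nabla F_i(\theta)-\nabla f(\theta)\|\le\sigma_G$.
\end{assumption}

These are the hypotheses of~\citep{he2026fedslop}. We have spelled out the convention that clients draw fresh, independent minibatches, which is used there to obtain the term $\sigma_L^2/N$.

Let $\E_t$ denote expectation given the history before $P_t$ is drawn. For random vectors $X,Y$ that are square integrable under $\E_t$, set
\[
  \inner{X}{Y}_t:=\E_t\inner{X}{\Pi_tY}=\E_t\inner{\Pi_tX}{\Pi_tY},
  \qquad
  \|X\|_t:=\bigl(\E_t\|\Pi_tX\|^2\bigr)^{1/2}.
\]
This bilinear form is symmetric and positive semidefinite, so $\|\cdot\|_t$ satisfies the triangle inequality.

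\begin{lemma}[Projected seminorm]\label{lem:seminorm}
Let Assumption~\ref{ass:noise} hold, and let $x\in\R^d$ be determined before round $t$. Then
\begin{enumerate}
  \item[(1)] $\|x\|_t^2=\dl\,\|x\|^2$, and $\|X\|_t^2\le\E_t\|X\|^2$ for every $X$;
  \item[(2)] $\inner{x}{e_{i,s}}_t=0$, \ $\|e_{i,s}\|_t\le\sigma_L$, \ and \ $\bigl\|\frac1N\sum_ie_{i,s}\bigr\|_t\le\sigma_L/\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By rotation invariance, $\E_t\|\Pi_tu\|^2$ has the same value for all unit vectors $u$. Its sum over an orthonormal basis is $\operatorname{tr}\Pi_t=r$, so this value is $r/d$. The inequality holds because $\Pi_t$ does not increase length.

(2) The error $e_{i,s}$ is centered given $\Pi_t$ and the past, so $\E_t\inner{\Pi_tx}{e_{i,s}}=0$. The two bounds follow from the inequality in~(1), since the variances of conditionally independent centered vectors add.
\end{proof}

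\subsection{Drift and Descent in One Round}

Fix a round $t$ and write
\[
  g:=\nabla f(\theta^t),
  \qquad
  b_{i,s}:=\nabla F_i(\theta_{i,s})-\nabla F_i(\theta^t),
  \qquad
  A:=\|g\|_t+\sqrt{\dl}\,\sigma_G+\sigma_L.
\]
Each stochastic gradient splits into three parts, and Lemma~\ref{lem:seminorm} bounds two of them:
\begin{equation}\label{eq:split}
  g_{i,s}=\nabla F_i(\theta^t)+e_{i,s}+b_{i,s},
  \qquad
  \|\nabla F_i(\theta^t)\|_t+\|e_{i,s}\|_t\le A.
\end{equation}
The remaining part is the effect of client drift.

\begin{lemma}[Drift by the triangle inequality]\label{lem:drift}
If Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold and $Lh\le1/4$, then $\|b_{i,s}\|_t\le\frac43LhA$ for all $i$ and $0\le s\le\tau$.
\end{lemma}

\begin{proof}
We use induction on $s$, starting from $b_{i,0}=0$. If the bound holds for all $q<s$, then $\|b_{i,q}\|_t\le A/3$, and~\eqref{eq:split} gives $\|g_{i,q}\|_t\le\frac43A$ for these $q$. By smoothness and~\eqref{eq:unroll},
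\[
  \|b_{i,s}\|_t
  \le L\bigl(\E_t\|\theta_{i,s}-\theta^t\|^2\bigr)^{1/2}
  =L\,\Bigl\|\sum_{q=0}^{s-1}\eta\,\alpha_{s,q}\,g_{i,q}\Bigr\|_t
  \le Lh\cdot\frac43A .
\]
The same display shows that the local iterates, and hence their gradients, are square integrable under $\E_t$.
\end{proof}

We can now treat the whole round as one gradient step of size $h$.

\begin{lemma}[Descent by completing a square]\label{lem:descent}
Under the hypotheses of Lemma~\ref{lem:drift},
\begin{equation}\label{eq:descent}
  \E_tf(\theta^{t+1})
  \le f(\theta^t)-\frac{\dl h}{3}\|\nabla f(\theta^t)\|^2
  +\frac{Lh^2\sigma_L^2}{N}
  +\frac83L^2h^3\bigl(\sigma_L^2+\dl\sigma_G^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $b$ and $e$ be the averages of the $b_{i,q}$ and of the $e_{i,q}$, over all clients $i$ and steps $q<\tau$, with the weights $\alpha_{\tau,q}/(NS_\tau)$. These weights sum to one and do not depend on $i$. Thus~\eqref{eq:unroll}, \eqref{eq:split} and Lemma~\ref{lem:seminorm}(2) give
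\[
  \theta^{t+1}=\theta^t-h\,\Pi_t(g+b+e),
  \qquad
  \inner{g}{e}_t=0,
  \qquad
  \|e\|_t\le\sigma_L/\sqrt N .
\]
Apply the smoothness inequality $f(y)\le f(x)+\inner{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2$. Then use $\|X+Y\|_t^2\le2\|X\|_t^2+2\|Y\|_t^2$ and $Lh\le1/2$:
\begin{align*}
  \E_tf(\theta^{t+1})-f(\theta^t)
  &\le-h\inner{g}{g+b}_t+\frac{Lh^2}{2}\|g+b+e\|_t^2\\
  &\le-h\inner{g}{g+b}_t+\frac h2\|g+b\|_t^2+\frac{Lh^2\sigma_L^2}{N}\\
  &=\frac h2\bigl(\|b\|_t^2-\|g\|_t^2\bigr)+\frac{Lh^2\sigma_L^2}{N}.
\end{align*}
Since $b$ is a convex combination of the $b_{i,q}$, Lemma~\ref{lem:drift} gives $\|b\|_t\le\frac43LhA$. Squaring and using $Lh\le1/4$, we find
\[
  \|b\|_t^2
  \le\frac{16}{3}L^2h^2\bigl(\|g\|_t^2+\dl\sigma_G^2+\sigma_L^2\bigr)
  \le\frac13\|g\|_t^2+\frac{16}{3}L^2h^2\bigl(\sigma_L^2+\dl\sigma_G^2\bigr).
\]
Substituting this bound and $\|g\|_t^2=\dl\|g\|^2$ proves~\eqref{eq:descent}.
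\end{proof}

\subsection{Main Convergence Theorem}

Part~(b) of the following theorem is Theorem~1 of~\citep{he2026fedslop}. We deduce it from the stronger part~(a).

\begin{theorem}[Explicit stationarity bounds for FedSLoP]\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold, let $T\ge1$, and put $\Delta_0=f(\theta^0)-f_*$.

\textup{(a)} If $h=\eta S_\tau\le1/(4L)$, then
\begin{equation}\label{eq:new}
  \frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\theta^t)\|^2
  \le\frac{3\Delta_0}{\dl hT}+\frac{3Lh\sigma_L^2}{\dl N}
  +\frac{8L^2h^2}{\dl}\bigl(\sigma_L^2+\dl\sigma_G^2\bigr).
\end{equation}

\textup{(b)} If
\begin{equation}\label{eq:oldstep}
  \eta\le\min\left\{\sqrt{\frac{1-\mu^2}{6L^2\tau^3}},\ \frac{1}{LS_\tau},\
  \sqrt{\frac{\dl(1-\mu)(1-\mu^2)S_\tau}{48L^2\tau^4}}\right\},
\end{equation}
then
\begin{equation}\label{eq:old}
  \frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\theta^t)\|^2
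  \le\frac{4\Delta_0}{\dl\,\eta S_\tau T}+\frac{4\eta S_\tau L\sigma_L^2}{\dl N}
  +\frac{48\,\eta^2\tau^4L^2}{\dl^2(1-\mu)(1-\mu^2)S_\tau}\bigl(\sigma_L^2+\sigma_G^2\bigr).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: Summing over rounds.}
Take expectations in~\eqref{eq:descent}. All of them are finite, by induction on $t$ and $f\ge f_*$. Sum over $t<T$, use $\E f(\theta^T)\ge f_*$, and divide by $\dl hT/3$. This proves~(a).

\textbf{Step 2: Comparing the constants.}
Each $\alpha_{\tau,q}$ is at most $\tau$ and at most $1/(1-\mu)$. Hence $S_\tau\le\tau^2$ and $(1-\mu)S_\tau\le\tau$, so that
\begin{equation}\label{eq:compare}
  K:=\frac{48\,\eta^2\tau^4L^2}{\dl(1-\mu)(1-\mu^2)S_\tau}
  =\frac{48L^2h^2}{\dl(1+\mu)}\cdot\frac{\tau^2}{(1-\mu)^2S_\tau^2}\cdot\frac{\tau^2}{S_\tau}
  \ge\frac{24L^2h^2}{\dl}.
\end{equation}
The third condition in~\eqref{eq:oldstep} says that $K\le1$. Therefore $L^2h^2\le1/24<1/16$, and~(a) applies. The first two terms of~\eqref{eq:new} are $3/4$ of the corresponding terms of~\eqref{eq:old}. By~\eqref{eq:compare}, the last term of~\eqref{eq:new} is at most
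\[
  \frac K3\bigl(\sigma_L^2+\dl\sigma_G^2\bigr)\le\frac{K}{\dl}\bigl(\sigma_L^2+\sigma_G^2\bigr),
\]
and the right-hand side is the last term of~\eqref{eq:old}. This proves~(b).
\end{proof}

The first two conditions in~\eqref{eq:oldstep} were not needed. Inequality~\eqref{eq:compare} also settles a detail in the original argument. The proof of Lemma~3 in~\citep{he2026fedslop} ends by using $3-4Lh\ge2$, although that lemma assumes only $Lh\le1$. The required inequality $Lh\le1/4$ does hold under~\eqref{eq:oldstep}, so this does not affect the theorem there.

Table~\ref{tab:compare} lists the parts of the original proof and what takes their place.

\begin{table}[ht]
  \centering
  \small
  \caption{The estimates used in the two proofs of Theorem~\ref{thm:main}(b).}
  \label{tab:compare}
  \begin{tabular}{p{0.12\textwidth}p{0.47\textwidth}p{0.30\textwidth}}
    \toprule
    & Proof in~\citep{he2026fedslop} & This proof\\
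    \midrule
    Momentum & Second moments of the buffers, two Cauchy--Schwarz steps and a double geometric sum & No estimate; the weights sum to at most $h$\\
    \addlinespace
    Drift & An implicit inequality for the squared drift summed over clients and steps & Induction with the triangle inequality, for one client\\
    \addlinespace
    Descent & A $\dl$-weighted Young inequality for the linear term and a separate bias--variance estimate for the quadratic term & One completed square\\
    \addlinespace
    Step size & Three conditions & $Lh\le1/4$\\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Rate Under a Tuned Step-Size}

Balancing the terms of~\eqref{eq:new} gives the linear speedup in the number of clients.

\begin{corollary}[Tuned rate]\label{cor:rate}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold with $\Delta_0>0$, and put $V=\sigma_L^2+\dl\sigma_G^2$. Choose $\eta=h/S_\tau$, where
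\[
  \frac1h=4L+\Bigl(\frac{L\sigma_L^2T}{N\Delta_0}\Bigr)^{1/2}+\Bigl(\frac{L^2VT}{\Delta_0}\Bigr)^{1/3}.
\]
Then
\[
  \frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\theta^t)\|^2
  \le\frac1{\dl}\left(6\sigma_L\sqrt{\frac{L\Delta_0}{NT}}
  +11\,V^{1/3}\Bigl(\frac{L\Delta_0}{T}\Bigr)^{2/3}
  +\frac{12L\Delta_0}{T}\right).
\]
\end{corollary}

\begin{proof}
We have $Lh\le1/4$, so~\eqref{eq:new} holds. Substitute the formula for $1/h$ in its first term. In its second and third terms, when they are nonzero, bound $h$ by the reciprocal of the second and third summand of $1/h$, respectively. The resulting coefficients are $3+3$, $3+8$ and $12$.
\end{proof}

Each term is at most a constant times the corresponding term in Corollary~1 of~\citep{he2026fedslop}, which uses a different step size. The bound above does not depend on $\tau$ or $\mu$.

\section{Conclusion}

In the projected seminorm, a round of FedSLoP is a gradient step with a small drift error and an averaged noise. One induction and one completed square then give the theorem of He, Huang, Geng and Yuan, with a weaker step-size condition and a smaller bound. The Haar distribution enters only through Lemma~\ref{lem:seminorm}(1). The proof therefore covers any independently drawn orthogonal projectors with mean $\dl I_d$, including projection onto $r$ uniformly chosen coordinates. As in the original theorem, all clients participate and momentum is reset in each round.

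\end{document}
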